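# A Short Proof of Soundness and Completeness for STL-based Resilience

Claude

*Autonomous unpublished manuscript*

**Abstract.** A resilient system restores a violated requirement soon and then keeps it satisfied for a long time. Chen, Lin, Smolka and Paoletti measure this behavior with a semantics that maps each STL-based resiliency specification to a set of recoverability-durability pairs. Their main theorem says that this semantics is sound and complete with respect to Boolean satisfaction. We give a short, self-contained proof in their setting: discrete time, bounded temporal operators, and a signal long enough for the formula. (We correct a misprinted time range in their *until* clause.) All four statements of the theorem follow from one inequality, which holds for atoms and is preserved by the three set operations of the semantics. The proof needs neither transitivity of the dominance relation nor non-domination of the computed sets, and it treats all composite formulas at once. We also show that the length assumption cannot simply be dropped, and determine exactly when an atom misbehaves without it.

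## 1 Introduction

Resiliency concerns what a system does after a requirement has failed. Consider a refrigerated truck whose cargo warms up whenever the door opens. It cannot stay cold at all times, but it should cool down within a deadline and then remain cold for a prescribed period. For Cyber-Physical Systems (CPS), Chen, Lin, Smolka and Paoletti [1] express such demands in Signal Temporal Logic (STL) as *STL-based Resiliency Specifications* (SRSs). The *Resilience Satisfaction Value* (ReSV) of an SRS is a set of pairs, each holding a margin for recovery and a margin for duration.

Theorem 1 of [1] links these sets to Boolean satisfaction through four implications. Its proof first shows that the dominance relation on pairs is a strict partial order, that extremal sets are non-empty and non-dominated, and that every ReSV is non-dominated. It then lists eight auxiliary facts, proves two of the implications by inductions with five cases each, and leaves the other two to analogy.

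***Our Contributions.*** We replace this development by a single invariant. Let $s(x)$ be the sum of the signs of the two entries of a pair $x$, and let $\chi=\pm1$ be the truth value of the formula. We prove that

$$\text{the ReSV is finite and non-empty, and each of its pairs } x \text{ satisfies } \chi\cdot s(x)\ge 0 .$$

Lemma 1 checks this for atoms. Lemma 2 checks that it survives negation and maxima, and hence minima. Since the ReSV and $\chi$ obey the same recursion, the invariant holds for all formulas. It gives the two completeness statements directly and the two soundness statements by contraposition. No result of [1], or of any other paper, is used.

As in [1], time is discrete, temporal operators are bounded, and the signal is long enough for the formula. Remarks 1 and 2 state the one misprint we correct and the precise length assumption. Proposition 1, which the main proof does not need, describes what happens on shorter signals.

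## 2 Preliminaries

This section fixes notation for STL [2, 3]. Let $\mathbb T=\mathbb Z_{\ge0}$. All intervals consist of integers. A signal $\xi$ gives a value $\xi(t)\in\mathbb R^n$ for each $t\in[0,|\xi|]$. Following [1, Remark 4], its last value is repeated if a Boolean evaluation needs later samples. We fix $\xi$ and mostly omit it from the notation.

STL formulas are built from predicates $\mu(\xi(t))\ge c$ using $\neg,\wedge,\vee,\mathbf G_I,\mathbf F_I,\mathbf U_I$, where $I\subseteq\mathbb T$ is a non-empty bounded interval. The *characteristic function* [3] is $\chi(\varphi,t)=1$ if $(\xi,t)\models\varphi$, and $\chi(\varphi,t)=-1$ otherwise. In this notation the Boolean semantics reads

$$
\begin{aligned}
\chi(\neg\varphi,t)&=-\chi(\varphi,t),\\
\chi(\varphi_1\wedge\varphi_2,t)&=\min(\chi(\varphi_1,t),\chi(\varphi_2,t)),\\
\chi(\varphi_1\vee\varphi_2,t)&=\max(\chi(\varphi_1,t),\chi(\varphi_2,t)),\\
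\chi(\mathbf G_I\varphi,t)&=\min_{t'\in t+I}\chi(\varphi,t'),\\
\chi(\mathbf F_I\varphi,t)&=\max_{t'\in t+I}\chi(\varphi,t'),\\
\chi(\varphi_1\mathbf U_I\varphi_2,t)&=\max_{t'\in t+I}\min\Big(\chi(\varphi_2,t'),\ \min_{t''\in[t,t')}\chi(\varphi_1,t'')\Big).
\end{aligned}\tag{1}
$$

The term ranging over $[t,t')$ is left out when $t'=t$.

## 3 Relating Resilience to Boolean Satisfaction

We first recall the definitions of [1]. We then state the invariant and the theorem it yields.

### 3.1 Resiliency Specifications and Their Semantics

**Definition 1 (SRS [1]).** An *SRS atom* is an STL formula

$$R_{\alpha,\beta}(\varphi)\equiv(\neg\varphi)\,\mathbf U_{[0,\alpha]}\,\mathbf G_{[0,\beta)}\varphi,$$

where $\varphi$ is an STL formula, $\alpha,\beta\in\mathbb T$ and $\beta>0$. *SRS formulas* are built from atoms using $\neg,\wedge,\vee,\mathbf G_I,\mathbf F_I,\mathbf U_I$.

For a pair $x=(x_r,x_d)\in\mathbb Z^2$, put

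$$s(x)=\operatorname{sign}(x_r)+\operatorname{sign}(x_d).$$

Write $x\succ y$ for Pareto dominance: $x_r\ge y_r$, $x_d\ge y_d$ and $x\ne y$. Write $\mathbf 0=(0,0)$, and $-P=\{-x:x\in P\}$ for a set $P$ of pairs.

**Definition 2 (Dominance and Extremal Sets [1]).**

- $x\succ_{re}y$, also written $y\prec_{re}x$, means that $s(x)>s(y)$, or that $s(x)=s(y)$ and $x\succ y$.
- $x=_{re}y$ denotes the remaining case: $s(x)=s(y)$ and neither pair Pareto-dominates the other.

For non-empty $P$, the set $\max_{re}(P)$ consists of those $x\in P$ with $x\succ_{re}y$ or $x=_{re}y$ for every $y\in P$. Equivalently, no $y\in P$ has $y\succ_{re}x$. The set $\min_{re}(P)$ is defined with $\prec_{re}$ in place of $\succ_{re}$.

**Definition 3 (ReSV [1]).** The ReSV of an atom is

$$r(R_{\alpha,\beta}(\varphi),t)=\{(\alpha-t_{rec},\ t_{dur}-\beta)\},$$

where

$$
\begin{aligned}
t_{rec}&=\min\big(\{d\in\mathbb T:(\xi,t+d)\models\varphi\}\cup\{|\xi|-t\}\big),\\
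t_{dur}&=\min\big(\{d\in\mathbb T:(\xi,t+t_{rec}+d)\models\neg\varphi\}\cup\{|\xi|-t-t_{rec}\}\big).
\end{aligned}\tag{2}
$$

For composite formulas,

$$
\begin{aligned}
r(\neg\psi,t)&=-r(\psi,t),\\
r(\psi_1\wedge\psi_2,t)&={\min}_{re}\big(r(\psi_1,t)\cup r(\psi_2,t)\big),\\
r(\psi_1\vee\psi_2,t)&={\max}_{re}\big(r(\psi_1,t)\cup r(\psi_2,t)\big),\\
r(\mathbf G_I\psi,t)&={\min}_{re}\bigcup_{t'\in t+I}r(\psi,t'),\\
r(\mathbf F_I\psi,t)&={\max}_{re}\bigcup_{t'\in t+I}r(\psi,t'),\\
r(\psi_1\mathbf U_I\psi_2,t)&={\max}_{re}\bigcup_{t'\in t+I}{\min}_{re}\Big(r(\psi_2,t')\cup{\min}_{re}\bigcup_{t''\in[t,t')}r(\psi_1,t'')\Big).
\end{aligned}\tag{3}
$$

As in (1), the term ranging over $[t,t')$ is left out when $t'=t$. If $|\xi|=\infty$, we allow entries $\pm\infty$ and set $t_{dur}=0$ when $t_{rec}=\infty$. The proofs of the lemmas and the theorem cover this case unchanged.

*Remark 1 (The range in the until clause).* In [1], the innermost range in (3) is printed as $[t,t+t')$. Since $t'$ is already an absolute time, we read it as $[t,t')$, which is the range in the Boolean semantics of [1]. Section 4.2 shows that the correction is necessary.

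*Remark 2 (Signal length).* Chen et al. require $|\xi|$ to exceed every sum of nested upper bounds in the formula, and they lengthen a signal that is too short for an evaluation [1, Section 2 and Remark 4]. We use only the following consequence. Define the *horizon* $h(\psi)$ to be $\alpha+\beta$ for an atom. For a composite formula it is the largest horizon of an operand, plus $\max I$ if the outermost operator is temporal with interval $I$. Applied at the evaluation time $t$, their convention gives

$$t+h(\psi)\le|\xi|.\tag{4}$$

### 3.2 Soundness and Completeness from One Invariant

**Definition 4 (Agreement).** A set $P$ of pairs *agrees with* $b\in\{-1,1\}$ if $P$ is finite and non-empty, and $b\cdot s(x)\ge0$ for every $x\in P$.

Two choices here keep the proof short. The inequality is weak, so pairs with $s(x)=0$ need no separate treatment. It is also required of every pair, so soundness becomes the contrapositive of completeness.

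**Lemma 1 (Atoms).** *Let $\psi=R_{\alpha,\beta}(\varphi)$ and $t+\alpha+\beta\le|\xi|$. Then $r(\psi,t)$ agrees with $\chi(\psi,t)$.*

**Lemma 2 (Operations).** *Let $P_i$ agree with $b_i$ for $i=1,\dots,k$, where $k\ge1$, and let $P=\bigcup_iP_i$. Then*

- *(a) $-P_i$ agrees with $-b_i$;*
- *(b) $\max_{re}(P)$ agrees with $\max_ib_i$;*
- *(c) $\min_{re}(P)$ agrees with $\min_ib_i$.*

Both lemmas are proved in Appendix A. Together they give the main theorem of [1].

**Theorem 1 (Soundness and Completeness).** *Let $\xi$ be a signal, $\psi$ an SRS formula and $t\in\mathbb T$ a time satisfying (4). Then $r(\psi,t)$ agrees with $\chi(\psi,t)$. In particular:*

1. *If some $x\in r(\psi,t)$ has $x\succ_{re}\mathbf 0$, then $(\xi,t)\models\psi$.*
2. *If some $x\in r(\psi,t)$ has $x\prec_{re}\mathbf 0$, then $(\xi,t)\models\neg\psi$.*
3. *If $(\xi,t)\models\psi$, then some $x\in r(\psi,t)$ has $x\succ_{re}\mathbf 0$ or $x=_{re}\mathbf 0$.*
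4. *If $(\xi,t)\models\neg\psi$, then some $x\in r(\psi,t)$ has $x\prec_{re}\mathbf 0$ or $x=_{re}\mathbf 0$.*

The proof is in Appendix B.

One may also evaluate a formula near the end of a signal while keeping the original $|\xi|$ in (2), as the experiments in [1] do. Only one situation then causes trouble: recovery occurs exactly at the deadline, and the end of the signal cuts the measured duration short.

**Proposition 1 (Short Signals).** *Let $|\xi|<\infty$ and $t\in\mathbb T$. The ReSV of $R_{\alpha,\beta}(\varphi)$ at $t$ fails to agree with its truth value if and only if*

- *(i) $\varphi$ is false on $[t,t+\alpha)$ and true on $[t+\alpha,t+\alpha+\beta)$, and*
- *(ii) $t+\alpha\le|\xi|<t+\alpha+\beta$.*

*The conclusions of Theorem 1 hold without (4) whenever no atom evaluation reached by recursion (3) satisfies both (i) and (ii).*

The proof is in Appendix C.

## 4 Case Study

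Two small signals illustrate the invariant and the role of the conventions. All values can be checked by hand.

### 4.1 Temperature Regulation

Let $\varphi$ say that the cargo is cold. Take $|\xi|=8$, with $\varphi$ true at times $2,3,4,6,8$ and false at times $0,1,5,7$. For $A=R_{1,2}(\varphi)$ we obtain the following values.

| $t$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $x\in r(A,t)$ | $(-1,1)$ | $(0,1)$ | $(1,1)$ | $(1,0)$ | $(1,-1)$ | $(0,-1)$ |
| $s(x)$ | $0$ | $1$ | $2$ | $1$ | $0$ | $-1$ |
| $\chi(A,t)$ | $-1$ | $1$ | $1$ | $1$ | $-1$ | $-1$ |

At time $0$, the formula $\mathbf F_{[0,5]}A$ is true with ReSV $\{(1,1)\}$, and $\mathbf G_{[0,5]}A$ is false with ReSV $\{(0,-1)\}$.

The formula $\mathbf G_{[0,4]}A$ is false with ReSV $\{(-1,1),(1,-1)\}$. Its negation is true and has the same ReSV. Hence the alternative $x=_{re}\mathbf 0$ cannot be removed from statements 3 and 4.

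### 4.2 Boundary Cases

Now let $|\xi|=4$ and let $\varphi$ hold at all times.

At time $4$, the atom $R_{0,1}(\varphi)$ is true, but its only pair is $(0,-1)\prec_{re}\mathbf 0$. So statements 2 and 3 are false if no condition on length is imposed.

Next, let $B=R_{1,1}(\varphi)$, so that $r(B,1)=\{(1,2)\}$. At time $1$, the formula $(\neg B)\mathbf U_{[0,0]}B$ is true and (4) holds. The misprinted range of Remark 1 would bring in $r(\neg B,1)$ and return $\{(-1,-2)\}$, again contradicting statements 2 and 3. The corrected range returns $\{(1,2)\}$.

## 5 Related Work

The logic, its semantics and the four implications are due to Chen et al. [1]. The sum of signs appears in their definition of dominance, and Lemma 1 is essentially their base case with the role of signal length made explicit. Our simplification lies in the passage from atoms to arbitrary formulas. The same authors' work on resilient control [4] takes soundness from [1].

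Zhang et al. [5, Theorem 3.10] state the four implications for a spatial logic. They also treat the first and third by induction, operator by operator, and leave the others to analogy. A later version [6] ranks pairs by their number of non-negative entries, which is a different relation from the one considered here. Its Lemma 3 describes how extremal sets compare with $\mathbf 0$, and is the closest statement we know to our Lemma 2. It is proved from transitivity and a further lemma on mutually non-dominated pairs.

The idea that a min-max semantics never contradicts the Boolean one in sign is classical for real-valued robustness. See Fainekos and Pappas [7], Donzé and Maler [3], and Donzé, Ferrère and Maler [8]. Our invariant adapts that idea to sets of pairs.

General treatments of quantitative semantics include the algebraic frameworks of Jakšić et al. [9] and Paul et al. [10], and the soundness conditions of Jeannin et al. [11]. Checking operations instead of formulas is in their spirit. Results that assume a lattice do not apply directly to ReSVs, however. The distinct sets $\{(1,-1)\}$ and $\{(-1,1)\}$ give the same value under conjunction as under disjunction, which is impossible in a lattice.

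## 6 Conclusion

For bounded-time specifications over sufficiently long discrete-time signals, soundness and completeness of the ReSV reduce to the inequality $\chi\cdot s(x)\ge0$. Beyond the atomic case and symmetry under negation, the induction uses just one property of $\max_{re}$: it returns a non-empty set of pairs that maximize $s$. Which of those pairs the Pareto comparison retains matters for measuring resilience, but has no bearing on the theorem.

## A Proof of Lemmas

**Proof of Lemma 1.** Let $x=(\alpha-t_{rec},\,t_{dur}-\beta)$. By (1), $\psi$ holds at $t$ exactly when there is a $d\in[0,\alpha]$ such that

$$\varphi\text{ is false on }[t,t+d)\text{ and true on }[t+d,t+d+\beta).\tag{5}$$

Suppose $\psi$ holds. Since $\beta\ge1$ and $t+d+\beta\le|\xi|$, Eq. (2) gives $t_{rec}=d\le\alpha$ and $t_{dur}\ge\beta$. Hence $s(x)\ge0$.

Suppose $\psi$ fails. Then $x$ has a negative entry, for otherwise $d=t_{rec}$ would lie in $[0,\alpha]$ and satisfy (5), by the minimality in (2). Hence $s(x)\le-1+1=0$. ∎

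**Proof of Lemma 2.** (a) We have $s(-x)=-s(x)$.

(b) If $y\succ_{re}x$, then $(s(y),y_r,y_d)$ is lexicographically larger than $(s(x),x_r,x_d)$. So the element of the finite set $P$ with the largest triple lies in $\max_{re}(P)$, which is therefore non-empty.

Let $x\in\max_{re}(P)$. By Definition 2, $x$ maximizes $s$ on $P$. If some $b_i=1$, pick $y\in P_i$ to get $s(x)\ge s(y)\ge0$. If all $b_i=-1$, then $s\le0$ throughout $P$, so $s(x)\le0$.

(c) Negating pairs reverses $\succ_{re}$, so $\min_{re}(P)=-\max_{re}(-P)$. Also $\min_ib_i=-\max_i(-b_i)$. Apply (a), (b) and (a) in turn. ∎

## B Proof of the Theorem

We prove agreement by induction on $\psi$, for all $t$ satisfying (4). Lemma 1 covers atoms.

For composite $\psi$, each evaluation of an operand in (3) again satisfies (4), by the definition of $h$. By the induction hypothesis, its ReSV agrees with its truth value. Recursion (3) combines these sets by negation and by $\max_{re}$ and $\min_{re}$ of finite non-empty unions. Recursion (1) combines the truth values in the same pattern by negation, $\max$ and $\min$. Each step preserves agreement by Lemma 2, so $r(\psi,t)$ agrees with $\chi(\psi,t)$.

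It remains to read off the four statements. A pair with $s(x)=0$ is either $\mathbf 0$ or has entries of opposite signs, so neither $x\succ\mathbf 0$ nor $\mathbf 0\succ x$. Hence $x\succ_{re}\mathbf 0$, $x=_{re}\mathbf 0$ and $x\prec_{re}\mathbf 0$ are equivalent to $s(x)>0$, $s(x)=0$ and $s(x)<0$, respectively.

- If $\psi$ holds at $t$, then $s\ge0$ on the non-empty set $r(\psi,t)$. This gives statement 3 and the contrapositive of statement 2.
- If $\psi$ fails at $t$, then $s\le0$ on that set. This gives statement 4 and the contrapositive of statement 1. ∎

## C Proof of the Proposition

Let $x$ be the pair of the atom. If $t>|\xi|$, then (2) gives $t_{rec}=|\xi|-t<0$ and $t_{dur}=0$. So $s(x)=0$, agreement holds, and (ii) fails. Assume from now on that $t\le|\xi|$.

If the atom is false, then (i) fails. Agreement holds because the last paragraph of the proof of Lemma 1 needs only $t_{rec}\ge0$.

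If the atom is true, let $d\in[0,\alpha]$ satisfy (5). This $d$ is unique, and (i) says that $d=\alpha$. We have $t_{rec}=\min(d,|\xi|-t)\le\alpha$, so $x_r\ge0$. Agreement therefore fails exactly when $x_r=0$ and $x_d<0$. Now $x_r=0$ means that $d=\alpha$ and $t+\alpha\le|\xi|$. In that case, (2) and (5) show that $x_d<0$ exactly when $|\xi|-t-\alpha<\beta$. These conditions are (i) and (ii).

The last claim follows because Appendix B uses (4) only to obtain agreement at the atom evaluations reached by the recursion. ∎
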